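\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\y}{\widetilde{y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\DeclareMathOperator{\fam}{fam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Segmentation of Edited Texts\\ With Self-Restoring Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user obtains a watermarked text from a language model, edits it, and publishes the result. Segmentation methods estimate which parts of the published text came from the model. We show that this question can be answered exactly, and we determine how much entropy is needed. We construct a distortion-free watermark from which a detector that knows only the key restores the original text, token for token. Generation and detection take polynomial time, and the editor may be any procedure that does not see the key. Matching lower bounds give three sharp results for texts of length $n$ with $h$ nats of entropy per token. Under random insertions, deletions and substitutions, all but $O(\log^2 n)$ tokens can be restored if $h$ exceeds the maximum equivocation rate of the edit channel, and a linear number of errors is unavoidable if $h$ is below it. Under $\delta n$ adversarial edits, the longest prefix that an efficient scheme can restore has relative length $(1-\delta/\delta^*)_+$, where $\delta^*$ is the radius at which the largest edit ball has growth rate $h$. Finally, under random substitutions at a small rate $\delta$, with a vocabulary too large for restoration, the minimax fraction of mislabeled tokens is $(1+o(1))e^{1-h/\delta}$. Watermarks that use one independent key per position mislabel a fraction of order $\delta$.
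\end{abstract}

\section{Introduction}

Text from a large language model (LLM) is often revised, rearranged and mixed with human writing before anyone reads it. A verdict that a document contains a watermark then says rather little. A teacher wants to know which words the student wrote. A provider accused of producing a false statement wants to know whether someone removed the word ``not''. Li, Li and Zhang \cite{li2024} formulated this as a segmentation problem. A trusted provider generates a watermarked text, an untrusted user modifies it, and a detector holding the key must separate the generated material from the rest.

Their method, like its successors, takes the watermark as given and looks for regions where the text is correlated with the key. This works for long passages, but it cannot locate scattered edits reliably. For the watermarks studied in \cite{li2024}, the number of labeling errors of any detector can be proportional to the number of edits, however rare the edits are (Proposition \ref{prop:pos}). A provider who had stored the original text would have no such difficulty, since it could compare the two versions. We ask when a key fixed before generation can do as well as a stored copy.

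We show that it can as soon as the entropy of the text exceeds the information needed to undo the edits. The generator spends the randomness of the model on making the text satisfy keyed linear equations, without changing its distribution. The detector solves these equations and recovers the original text. It needs neither the model nor the prompt. The main difficulty is that the generator does not know where the edits will fall. Entropy in lightly edited passages must repair earlier, heavily edited ones, with negligible waste and in polynomial time.

\subsection{Related works and contributions}

Statistical watermarks for LLMs originate with \cite{aaronson,kirchenbauer}. We work in the distortion-free setting of Kuditipudi et al.\ \cite{kuditipudi}. In that setting, \cite{li2024} located a change point in a text of length $m$ to within $O_p(\sqrt{mB\log(m/B)})$ tokens, where $B$ is a window size. Later methods include \cite{zhao,li2025,wiser}, and \cite{wiser} attains a bounded error for a single contiguous segment with a fixed signal strength. Xie et al.\ \cite{xie} embed combinatorial patterns in order to locate edits. Blanchet et al.\ \cite{blanchet} derive sharp limits for token-level localization within classes of pivot-based rules, with the watermark held fixed. We optimize over the watermark as well.

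The closest earlier result is due to Lin, Shahabi and Song \cite{lin}. They introduced recoverable watermarks, whose detector identifies the source text, and constructed one for substitutions under cryptographic assumptions. Pseudorandom codes \cite{christgunn,golowich,puzzles} give detection under edits. In particular, \cite{puzzles} tolerates an edit rate $\widetilde\Omega(h^7)$ at entropy $h$, under a new hardness conjecture. These works achieve security properties that we do not pursue (see Remark \ref{rem:key}). For other media, content that carries its own repair data goes back to Fridrich and Goljan \cite{fridrich}, and related information-theoretic limits for memoryless sources were found by Martinian, Wornell and Chen \cite{martinian}.

Our construction borrows several ideas. Cutting a text into pieces of equal empirical entropy comes from \cite{cgz}, and keyed selection among multi-token continuations appears in \cite{bahri}. Recovery from hashes and side information is Slepian--Wolf coding \cite{slepian}, whose streaming form is studied in \cite{draper}. Random causal linear codes are efficiently decodable from erasures \cite{sukhavasi}, and our staggering of hash symbols adapts the staircase of Hassani and Urbanke \cite{hassani}. Our lower bounds treat the key as a short description of the text, in the spirit of \cite{wyner}.

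We make three contributions.
\\(a) We give a polynomial-time, exactly distortion-free watermark that restores an edited text, for an arbitrary LLM and an arbitrary editor without the key; see Theorem \ref{thm:main}.
\\(b) We show that it is optimal for both adversarial and random insertions, deletions and substitutions; see Theorems \ref{thm:adv} and \ref{thm:rand}. To our knowledge, no earlier LLM watermark provably restores text under a constant rate of insertions and deletions, and no sharp threshold for restoration was known even for substitutions.
\\(c) Under random substitutions, we show that merely labeling the tokens with vanishing error needs as much entropy as restoring them. We also find the minimax error below that threshold at small edit rates; see Theorem \ref{thm:label}.

\section{Problem setup}

\subsection{Watermarked text generation}\label{sec:gen}

Let $\cV$ be a vocabulary of fixed size $V\ge2$. A \emph{model} specifies next-token distributions $p(\cdot\mid y_{1:t-1})$, and we regard the prompt as part of the model. Logarithms are natural. The \emph{surprisal} of the tokens $y_{s+1:t}$ is
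\[
\sigma(s,t]=-\sum_{s<i\le t}\log p(y_i\mid y_{1:i-1}).
\]
A \emph{scheme} consists of a random key $\xi$, drawn independently of the model, a generator and a detector. The generator sees $\xi$ and produces $y_{1:n}$. It accesses the model through \emph{calls}, each of which returns the next-token distribution after a chosen string. All schemes in this paper are \emph{distortion-free}: for every model, the law of $y_{1:n}$, averaged over the key, is exactly the law given by the model. As usual, arithmetic on real probabilities has unit cost.

To describe our generator, fix $\epsilon\in(0,1)$ and an integer $\Lambda\ge2$. Let $Q$ be a prime in $[n^7,2n^7]$, identify $\bbF_Q$ with $\{0,\dots,Q-1\}$, and put
\[
r=\lceil6/\epsilon\rceil,\qquad S=\Lambda(r+3)+2,\qquad G=4S(S+1),\qquad L=(r+3)\log Q.
\]

\paragraph{Chunks.} The text is generated in consecutive chunks $w_1,w_2,\dots$. A chunk ends as soon as its surprisal reaches $L$, in which case it is \emph{complete}, or when the text reaches length $n$. Given the earlier chunks, the model induces a distribution $P_j$ for $w_j$.

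\paragraph{The key.} A \emph{slot} is a pair $(j,s)$ with $1\le j\le n$ and $0\le s\le S$. We call $j$ its index. The key consists of the following independent uniform variables:
\begin{itemize}
\item for each $j\le n$ and each nonempty string $w$ of length at most $n$, a tag $\tau(j,w)\in\bbF_Q$ and hash symbols $x_0(j,w),\dots,x_S(j,w)\in\bbF_Q$;
\item for each $j\le n$, a shift $g_j\in\{0,\dots,G-1\}$;
\item for each ordered pair of slots, a coefficient $A_{(j,s),(i,s')}\in\bbF_Q$.
\end{itemize}
The shifts divide the slots into $G+1$ \emph{families}:
\[
\fam(j,s)=\min\{g_j+s,\,G+1\}\quad(1\le s\le S),\qquad \fam(j,0)=G+1.
\]

\paragraph{Sampling.} Suppose $w_1,\dots,w_{j-1}$ have been chosen, and write $X_{i,s}=x_s(i,w_i)$. For $0\le s\le r$, define
\[
o_{j,s}=\sum_{\substack{(i,s'):\ i<j\\ \fam(i,s')=\fam(j,s)}}A_{(j,s),(i,s')}X_{i,s'}\in\bbF_Q.
\]
For each $w$ in the support of $P_j$, draw a private variable $u_j(w)\sim\mathrm{Unif}[0,1)$ and set
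\[
U_j(w)=\frac{\tau(j,w)}{Q}+\sum_{s=0}^r\frac{(x_s(j,w)-o_{j,s})\bmod Q}{Q^{s+2}}+\frac{u_j(w)}{Q^{r+2}}.
\]
Then apply exponential minimum sampling \cite{aaronson} to whole chunks:
\[
w_j=\argmin_w\frac{E_j(w)}{P_j(w)},\qquad E_j(w)=-\log(1-U_j(w)).
\]
A complete chunk is so improbable that it typically wins only if the first $r+2$ base-$Q$ digits of $U_j$ vanish. With high probability, every complete chunk therefore satisfies
\begin{equation}\label{eq:parity}
\tau(j,w_j)=0\qquad\text{and}\qquad X_{j,s}=o_{j,s}\quad(0\le s\le r).
\end{equation}
We call $X_{j,s}=o_{j,s}$ the \emph{equation} of slot $(j,s)$. It is linear and involves only symbols from one family.

\subsection{Watermarked text detection}

An \emph{editor} turns $y_{1:n}$ into a published text $\y_{1:m}$ with $m\le n^2$. It may be randomized and computationally unbounded, and it may know the model, but it does not see the key. The detector sees only $\xi$ and $\y$.

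Our detector uses a \emph{guesser}. This is any deterministic procedure that, given $\y$, lists candidate strings, producing the first $N$ in time polynomial in $n$ and $N$. For example, it may list small modifications of sub-strings of $\y$, or paraphrases proposed by some other model. The \emph{cost} of chunk $j$ is
\[
c_j=\log(\text{position of $w_j$ in the list})\in[0,\infty].
\]
The generator does not depend on the guesser. The detector is given in Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{Restoring the generated chunks}\label{alg}
\begin{algorithmic}[1]
\State Make $(j,w)$ a candidate for every $j\le n$ and every sub-string $w$ of $\y$ with $1\le|w|\le n$.
\For{$J'=1,\dots,n$}
\State Mark all symbols $X_{j,s}$ with $j\le J'$ as unknown, and all chunks as unidentified.
\For{rounds $f=1,\dots,G+1$}
\State Substitute the known symbols into the equations of family $f$ with index at most $J'$.
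\State If the system is inconsistent, move on to the next $J'$.
\State Mark as known each symbol of family $f$ that has the same value in all solutions.
\For{each unidentified $j\le J'$ and each $s\ge1$ such that $X_{j,1},\dots,X_{j,s}$ are known}
\If{one of the first $Q^{s-1}$ guesses $w$ has $x_i(j,w)=X_{j,i}$ for $1\le i\le s$}
\State Identify chunk $j$ as the first such $w$, and make $(j,w)$ a candidate.
\State Mark $X_{j,i}=x_i(j,w)$ as known for all $0\le i\le S$.
\EndIf
\EndFor
\EndFor
\EndFor
\State \textbf{Report} every candidate $(j,w)$ with $\tau(j,w)=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The scheme is distortion-free, and its generator and detector run in time polynomial in $n$. If $\y$ is independent of the key, nothing is reported with probability at least $1-2/n^2$. There is a constant $C=C(\epsilon,\Lambda)$ such that, for all large $n$, every model, every editor and every integer $B\ge\log n$, the following hold with probability at least $1-2/n$.
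\begin{itemize}
\item[(i)] Every reported pair is of the form $(j,w_j)$.
\item[(ii)] Every complete chunk that appears verbatim in $\y$ is reported.
\item[(iii)] Let $J$ be the largest index of a complete chunk such that
\begin{equation}\label{eq:suffix}
\sum_{j=i}^J\min\{c_j,\Lambda L\}\le(1-\epsilon)L(J-i+1)+BL\qquad\text{for all }1\le i\le J,
\end{equation}
with $J=0$ if there is none. Then every chunk $j\le J-CB$ with $c_j\le\Lambda L$ is reported.
\end{itemize}
\end{theorem}

Since each chunk has surprisal about $L$, condition \eqref{eq:suffix} asks that cost be smaller than entropy on every stretch ending at chunk $J$. There is no such requirement on individual chunks. A long passage may be deleted altogether and still be recovered from the text that follows it.

The shifts explain why no entropy is wasted. A chunk that needs $\nu$ hash symbols to be identified contributes an unknown to the $\nu$ families after its shift, and an equation to the first $r$ families after its shift. The shifts are random, so a typical family receives about $\sum_j\nu_j/G$ unknowns and $\sum_j r/G$ equations. Only the total cost matters, however unevenly the editor distributes it.

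\begin{remark}\label{rem:key}
The generator and detector together read at most $N=\mathrm{poly}(n)$ tags and hash symbols. An $N$-wise independent table therefore gives the same joint law, and the key has polynomial length. Each response uses a fresh key. In practice one would derive it from a master key and a counter with a pseudorandom function, and the detector would try every counter value, much as the detector of \cite{kuditipudi} scans its key sequence. Pseudorandom codes avoid this search. Texts from several providers with independent keys can be separated by running Algorithm \ref{alg} once per key.
\end{remark}

\section{Sub-string identification}

We say that a detector \emph{restores} $t$ tokens if it outputs a string beginning with $y_{1:t}$. Our detector concatenates the reported chunks $1,2,\dots$ up to the first missing index. On the restored part, it can compute any segmentation that could be computed from a stored copy. This is the natural goal when there are insertions and deletions, because the origin of a duplicated token is ambiguous even given $y$.

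Fix a constant $a>0$. We say that $y$ \emph{has entropy rate $h$} if
\begin{equation}\label{eq:rate}
\sigma(s,t]\ge h(t-s)-a\log n\qquad\text{for all }0\le s<t\le n.
\end{equation}
This is a property of the realized text and involves no independence or stationarity. In Theorems \ref{thm:adv} and \ref{thm:rand}, $0<h<\log V$ is fixed and $n$ is large.

\subsection{Adversarial edits}

An \emph{edit} is an insertion, deletion or substitution of one token. Everything in this subsection also holds if only substitutions are allowed. Let $N(\ell,e)$ be the maximum, over strings $z$, of the number of $w\in\cV^\ell$ that can be turned into $z$ by at most $e$ edits. Define
\[
R(\delta)=\sup_{\ell\ge1}\frac{\log N(\ell,\lfloor\delta\ell\rfloor)}{\ell},\qquad \delta^*=\sup\{\delta:R(\delta)<h\}.
\]
For $\delta\le1/2$, counting alignments gives $R(\delta)=\delta\log(V/\delta)+O(\delta)$. For substitutions alone, $R(\delta)=H_2(\delta)+\delta\log(V-1)$ in this range, where $H_2$ is the binary entropy.

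Charge each edit to the token of $y$ that it affects, or to an adjacent token if it is an insertion. Let $e(s,t]$ be the number of edits charged to $y_{s+1:t}$.

\begin{theorem}\label{thm:adv}
(i) Suppose $\delta_1>0$ and $R(\delta_1)<h$. There are a polynomial-time scheme and a constant $C$ such that the following holds for every model and editor, with probability at least $1-3/n$. If $y$ has entropy rate $h$ and $t$ satisfies
\begin{equation}\label{eq:good}
e(s,t]\le\delta_1(t-s)+\log^2n\qquad\text{for all }0\le s<t,
\end{equation}
then the detector restores $t-C\log^2n$ tokens. In particular, after any $\delta n$ edits it restores $(1-\delta/\delta_1)n-C\log^2n$ tokens. The editor may also cut the edited text, reorder the pieces and place arbitrary text around them, provided that each cut is counted as $C\log n$ edits.

(ii) Let $\delta>0$ and $(1-\delta/\delta^*)_+<\gamma\le1$. For every scheme whose generator makes $e^{o(n)}$ calls, there are a model, all of whose outputs have entropy rate $h$, and an editor making at most $\delta n$ edits, such that the probability of restoring $\gamma n$ tokens tends to zero.
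\end{theorem}

Since $\delta_1$ can be taken arbitrarily close to $\delta^*$, the best restorable fraction is exactly $(1-\delta/\delta^*)_+$. The worst editor attacks the end of the text, which has no later entropy to protect it.

\subsection{Random edits}

A \emph{memoryless editor} $W$ replaces each token $v$, independently, by a random string drawn from $W(\cdot\mid v)$, of length at most a constant $b$. The strings are concatenated without separators. This covers random insertions, deletions and substitutions. The \emph{maximum equivocation rate} of $W$ is
\[
h_W=\sup_{\ell\ge1}\ \frac1\ell\max_{P}H(Y\mid\widetilde Y),
\]
where $P$ ranges over distributions on $\cV^\ell$, $Y\sim P$, and $\widetilde Y$ is the edited version of $Y$.

\begin{theorem}\label{thm:rand}
(i) If $h>h_W$, there is a polynomial-time scheme such that, for every model, with probability at least $1-4/n$, the detector restores $n-O(\log^2n)$ tokens whenever $y$ has entropy rate $h$.

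(ii) If $h<h_W$, there is $c>0$ with the following property. For every scheme, of any complexity, there is a model, all of whose outputs have entropy rate $h$, on which the detector's estimate of $y$ has at least $cn$ wrong tokens in expectation.
\end{theorem}

\subsection{Token-level labels}

Restoration might seem much more demanding than segmentation. To compare them, let each token be replaced, independently with probability $\delta\in(0,1/2)$, by a uniformly chosen different token. The detector must label each position as edited or unedited. For this editor,
\[
h_W=H_2(\delta)+\delta\log(V-1),
\]
since Fano's inequality bounds the equivocation per token by this value, and the uniform input attains it.

Fix a probability vector $\mu$ with $k\ge2$ nonzero entries and Shannon entropy $h$, and let $V\ge k$. Consider the class of models in which every next-token distribution is a rearrangement of $\mu$. Let $D_n^*$ be the minimax expected fraction of mislabeled positions, where the infimum is over all schemes and the supremum is over this class.

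\begin{theorem}\label{thm:label}
(i) If $h>h_W$, then $D_n^*=O(\log^2n/n)$. If $h<h_W$, then $\liminf_nD_n^*>0$.

(ii) As $\delta\to0$, uniformly in $V\ge e^{h/\delta}$, both $\liminf_nD_n^*$ and $\limsup_nD_n^*$ equal $(1+o(1))\,e^{1-h/\delta}$.

Both upper bounds are attained by polynomial-time schemes.
\end{theorem}

The next result applies to the inverse transform and exponential minimum watermarks as used in \cite{kuditipudi,li2024}.

\begin{proposition}\label{prop:pos}
Suppose that $V\ge2k$ and that the generator has the form $y_t=\Gamma(\xi_t,p(\cdot\mid y_{1:t-1}))$ with independent keys $\xi_t$. Then every detector has expected error fraction at least $\delta/(2k)$ on some model in the class.
\end{proposition}

For example, let $V=10^5$ and let the model choose uniformly among three tokens at each step, so that $h\approx1.10$. At $\delta=0.07$ we have $h_W\approx1.06$. Our scheme then makes $O(\log^2n)$ labeling errors in expectation, while those watermarks make at least one for every six edits.

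\section{Discussions}

A distortion-free watermark can serve in place of a stored copy of the text, and the entropy needed for this is the information needed to undo the edits. The error floor in Proposition \ref{prop:pos} is thus a feature of particular watermarks and can be removed by changing the generator.

The results have several limitations. They are asymptotic, the polynomials have large degree, and we report no experiments. The editor must not know the key, and detection time grows with the number of keys to be tried. A short excerpt from a long response is covered by Theorem \ref{thm:main}(ii), but in general not by part (iii). We also leave open the behavior exactly at the thresholds, and the exact labeling error below the threshold for fixed $\delta$. The most useful next step would be to approach the same thresholds with a bounded number of model calls per token.

\appendix
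\numberwithin{equation}{section}
\section{Proofs of the main results}

We begin with a fact about the linear system of one family.

\begin{lemma}\label{lem:lin}
Fix the shifts, integers $J_0\le J\le n$, a family, and a set $\cU$ of its slots. Consider only slots and equations of this family with index at most $J$. Suppose that for every $1\le i\le J_0$,
\[
\#\{\text{equations with index}>i\}\ \ge\ 1+\#\{\text{slots of $\cU$ with index}\ge i\}.
\]
Then, with probability at least $1-n/Q$ over the coefficients, any two solutions that agree outside $\cU$ agree on all slots with index at most $J_0$.
\end{lemma}

\begin{proof}
The difference of two such solutions is a solution supported on $\cU$. Let $u_i$ be the number of slots of $\cU$ with index at least $i$. At most $Q^{u_i}$ vectors supported on $\cU$ have their first nonzero entry at index $i$. Such a vector satisfies each equation of larger index with probability $1/Q$, because that entry is multiplied by a uniform coefficient. Different equations have independent coefficients. For $i\le J_0$, the probability that one of these vectors is a solution is therefore at most $1/Q$. Sum over $i$.
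\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: distribution and running time.} Given the shifts, the coefficients and the generation of the earlier chunks, the offsets $o_{j,s}$ are fixed. The variables $U_j(w)$ are then independent and uniform, so the $E_j(w)$ are independent standard exponentials. Hence $w_j\sim P_j$, and $M_j=\min_wE_j(w)/P_j(w)$ is standard exponential. This proves that the scheme is distortion-free. It also shows that
\begin{equation}\label{eq:indep}
(y,\y)\text{ is independent of the shifts and coefficients.}
\end{equation}
Every proper prefix of a possible chunk has conditional probability greater than $Q^{-(r+3)}$. There are at most $Q^{r+3}$ such prefixes of each length, so $P_j$ can be computed with at most $nQ^{r+3}$ calls. The detector needs only $Q^{S-1}$ guesses and Gaussian elimination. Both running times are polynomial.

\emph{Step 2: the equations hold.} Except with probability $1/n$, we have $M_j\le2\log n$ for all $j$. A complete chunk then has
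\[
U_j(w_j)\le E_j(w_j)=P_j(w_j)M_j\le2Q^{-(r+3)}\log n<Q^{-(r+2)}.
\]
This gives \eqref{eq:parity}, and part (ii) follows from the first line of Algorithm \ref{alg}.

\emph{Step 3: no false reports.} Let $\cF$ be generated by $y$, $\y$, the shifts, the coefficients, and the tags, hash symbols and private variables of the chosen pairs $(j,w_j)$. After chunk $j$ is selected, neither the generator nor the editor uses the data of a pair $(j,w)$ with $w\ne w_j$. Given $\cF$, the data of the unchosen pairs are therefore independent. Each has its original law, conditioned on
\begin{equation}\label{eq:lose}
E_j(w)>P_j(w)M_j
\end{equation}
if $w$ took part in the selection of chunk $j$, and unconditioned otherwise.

Condition further on all hash symbols and private variables. This fixes the candidates, since tags are read only in the last line of the algorithm. There are at most $2n^5$ candidates. The quantity $E_j(w)$ increases with $\tau(j,w)$, so the tag of an unchosen pair is uniform on a set of the form $\{\tau_0,\dots,Q-1\}$. It equals zero with probability at most $1/Q$. Thus (i) fails with probability at most $2n^5/Q\le2/n^2$. If $\y$ is independent of the key, all candidate tags are uniform and the same bound applies.

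\emph{Step 4: no false identifications.} On the event of Step 2, which belongs to $\cF$, the conditioning event \eqref{eq:lose} has probability at least $e^{-M_j}\ge n^{-2}$. Given $\cF$, a string $w\ne w_j$ therefore matches $X_{j,1},\dots,X_{j,s}$ with probability at most $n^2Q^{-s}$. A union bound over $j$, $s$ and the first $Q^{s-1}$ guesses shows that no such match occurs, except with probability $Sn^3/Q$.

From now on, consider the run $J'=J$. All its equations are true. By induction along the run, every symbol marked as known has its true value, and every identification is correct. Put
\[
\nu_j=\lceil c_j/\log Q\rceil+1,\qquad \bar\nu_j=\min\{\nu_j,S\}.
\]
If $\nu_j\le S$, chunk $j$ is identified once $X_{j,1},\dots,X_{j,\nu_j}$ are known. Note that $c_j\le\Lambda L$ implies $\nu_j\le S$, and that $\bar\nu_j\le\min\{c_j,\Lambda L\}/\log Q+2$. Since $\epsilon(r+3)\ge6$, condition \eqref{eq:suffix} gives
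\begin{equation}\label{eq:nu}
\sum_{j=i}^J\bar\nu_j\le(r-1)d+B_0,\qquad d=J-i+1,\quad B_0=(r+3)B.
\end{equation}
Set $B_f=(100G^2)^fB_0$. In the next two steps we condition only on $(y,\y)$. This fixes $J$ and the $\nu_j$, and by \eqref{eq:indep} it leaves the shifts and coefficients independent and uniform. The exceptional events below depend only on these variables.

\emph{Step 5: rounds $1,\dots,G$.} We show by induction that after round $f\le G$, all symbols in families $1,\dots,f$ with index at most $J-B_f$ are known.

If $f\le r$, every slot of family $f$ has its own equation. The system is triangular and determines all its symbols.

Let $r<f\le G$. Chunk $j$ has at most one slot in family $f$, namely $s=f-g_j$. Let $\cU$ consist of the slots $(j,s)$ of this family with $j\le J$ for which either $s\le\bar\nu_j$ or $j>J-B_{f-1}$. Any other slot of the family with $j\le J$ has $\nu_j\le s-1$, and $X_{j,1},\dots,X_{j,s-1}$ are known by induction. Its chunk has therefore been identified. So $\cU$ contains all the unknowns.

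Define the independent variables
\[
\zeta_j=\mathbf 1\{1\le f-g_j\le r\}-\mathbf 1\{1\le f-g_j\le\bar\nu_j\}\in[-1,1].
\]
They satisfy $\bbE\zeta_j\ge(r-\bar\nu_j)/G$. If $i\le J-B_f$, then $d>B_f$, and \eqref{eq:nu} gives $\sum_{j=i}^J\bbE\zeta_j\ge(d-B_0)/G\ge d/(2G)$. By Hoeffding's inequality,
\[
P\Big(\sum_{j=i}^J\zeta_j<\frac d{4G}\Big)\le\exp\Big(-\frac d{32G^2}\Big)\le n^{-3}.
\]
Outside this event, the number of equations with index greater than $i$ exceeds the number of slots of $\cU$ with index at least $i$ by at least $d/(4G)-1-B_{f-1}\ge1$. The set $\cU$ does not depend on the coefficients, so Lemma \ref{lem:lin} with $J_0=J-B_f$ completes the induction step.

\emph{Step 6: the last round.} Call chunk $j$ \emph{late} if $g_j>G-S$. A late chunk has at most $S+1$ slots in family $G+1$. Any other chunk has only the slot $(j,0)$ there, and by Step 5 it has been identified unless $\nu_j>S$ or $j>J-B_G$. Let $\cU$ consist of the slots of family $G+1$ whose chunk $j\le J$ is late, has $\nu_j>S$, or has $j>J-B_G$.

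Let $i\le J-B_{G+1}$. By \eqref{eq:nu}, at most $rd/S\le d/2$ of the chunks $i,\dots,J$ have $\nu_j>S$. Each chunk is late with probability $(S-1)/G$. Hence at most $Sd/G$ of them are late, except with probability $e^{-2d/G^2}\le n^{-3}$. The number of slots of $\cU$ with index at least $i$ is then at most
\[
B_G+\frac d2+\frac{(S+1)Sd}{G}=B_G+\frac{3d}4\le d-2.
\]
The slots $(j,0)$ with $i<j\le J$ supply $d-1$ equations. By Lemma \ref{lem:lin}, all symbols with index at most $J-B_{G+1}$ become known. Every chunk in this range with $\nu_j\le S$ is identified, and it is reported because its tag is zero. This proves (iii) with $C=(r+3)(100G^2)^{G+1}$. The exceptional probabilities add up to $1/n+O(n^{-2})\le2/n$.
\end{proof}

The next lemma translates Theorem \ref{thm:main} from chunks to tokens.

\begin{lemma}\label{lem:token}
Fix $0<h_2<h$ and $C_1>0$. Choose $\epsilon$ so that $(1+\epsilon)h_2/h+\epsilon\le1-\epsilon$, and put
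\[
\ell_{\max}=\lfloor(2+a)L/h\rfloor,\qquad \Lambda=\lceil(2+a)(\log V)/h\rceil+2.
\]
Given a guesser with costs $c_j$, run the scheme with this guesser interleaved with the list of all strings in order of length. With probability at least $1-3/n$, the following holds whenever $y$ has entropy rate $h$. Every chunk has length at most $\ell_{\max}$. Moreover, if $J$ is the last complete chunk ending at or before position $t$, and
\begin{equation}\label{eq:token}
\sum_{j=i}^Jc_j\le h_2\sum_{j=i}^J|w_j|+5(J-i+1)\log n+C_1\log^2n\qquad\text{for all }i\le J,
\end{equation}
then the detector restores $t-O(\log^2n)$ tokens.
\end{lemma}

\begin{proof}
Except with probability $nV/Q\le1/n$, no token has surprisal above $\log Q\le\epsilon L$. Every chunk then has surprisal at most $(1+\epsilon)L$. By \eqref{eq:rate}, any $d$ consecutive chunks have total length at most $((1+\epsilon)Ld+a\log n)/h$. Taking $d=1$ gives the bound $\ell_{\max}$.

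Interleaving raises each cost by at most $\log2$, and makes every cost at most $\log(4V^{\ell_{\max}})\le\Lambda L$. Since $6\log n\le\epsilon L$, condition \eqref{eq:token} and the choice of $\epsilon$ imply \eqref{eq:suffix} with a deterministic $B=O(\log n)$. Theorem \ref{thm:main} then yields all chunks up to $J-O(\log n)$. Finally, chunk $J$ ends within $\ell_{\max}=O(\log n)$ positions of $t$.
\end{proof}

Two of the lower bounds use the following \emph{random block model}. Let $\cB\subseteq\cV^\ell$, with $|\cB|\ge K:=\lceil e^{h\ell}\rceil$. The first $n\bmod\ell$ tokens are fixed, and the rest form blocks of length $\ell$. To every string ending at a block boundary, attach an independent uniformly random $K$-subset of $\cB$. The next block is uniform on this subset. After a partial block of probability zero, let the next token be uniform. An interval of length $x$ contains at least $x/\ell-2$ whole blocks, each with surprisal $\log K\ge h\ell$. So for large $n$ every output has entropy rate $h$.

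\begin{proof}[Proof of Theorem \ref{thm:adv}]
Concatenating centers shows that
\begin{equation}\label{eq:super}
N(\ell+\ell',e+e')\ge N(\ell,e)N(\ell',e').
\end{equation}
Also, $N(\ell,e)=V^\ell$ for $e\ge\ell$.

(i) Use Lemma \ref{lem:token} with $R(\delta_1)<h_2<h$. For each sub-string $z$ of $\y$ and each $0\le e<\ell\le\ell_{\max}$, list the strings in $\cV^\ell$ within $e$ edits of $z$. Add the lists $\cV^\ell$ for $\ell\le\ell_{\max}$. There are at most $n^5$ lists, and each can be enumerated in polynomial time because $\ell_{\max}=O(\log n)$. The guesser interleaves them.

If $e_j$ edits are charged to chunk $j$, then $c_j\le\log N(|w_j|,e_j)+5\log n$. This remains true for a chunk containing a cut, if each cut counts as at least $\ell_{\max}$ edits. Let chunks $i,\dots,J$ have total length $x$, and put $x'=x+\ell_{\max}+\lceil(\log^2n)/\delta_1\rceil$. By \eqref{eq:good}, they are charged at most $\delta_1x'$ edits. By \eqref{eq:super},
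\[
\sum_{j=i}^J\log N(|w_j|,e_j)\le\log N(x',\lfloor\delta_1x'\rfloor)\le h_2x'=h_2x+O(\log^2n).
\]
This verifies \eqref{eq:token}.

If there are at most $\delta n$ edits in total, let $t$ maximize $\delta_1t-e(0,t]$ over $0\le t\le n$. Then \eqref{eq:good} holds. Comparing with the value at $n$ gives $\delta_1t\ge\delta_1n-\delta n$, so $t\ge(1-\delta/\delta_1)n$.

(ii) Choose $\delta'>\delta''>\delta^*$ with $(1-\delta/\delta')_+<\gamma$. Then $R(\delta'')\ge h$. For rational $\lambda\in(0,1)$, \eqref{eq:super} gives
\[
R((1-\lambda)\delta''+\lambda)\ge(1-\lambda)R(\delta'')+\lambda\log V>h.
\]
Taking $\lambda$ small shows that $R(\delta')>h$. Using \eqref{eq:super} again, we find $\ell$, a string $z$, and a set $\cB\subseteq\cV^\ell$ of at least $2\lceil e^{h\ell}\rceil$ strings, each within $\delta'\ell$ edits of $z$.

Draw a random block model from $\cB$. The editor replaces each of the last $\min\{\lfloor\delta n/(\delta'\ell)\rfloor,\lfloor n/\ell\rfloor\}$ blocks by $z$, which takes at most $\delta n$ edits. The untouched prefix has length $s\le(1-\delta/\delta')_+n+\ell$, and $\y$ is a function of $y_{1:s}$. To restore $\gamma n$ tokens, the detector must output the next $u$ blocks correctly, for some $u=\Omega(n)$.

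Fix the key and all private randomness. Call $x\in\cV^s$ \emph{lucky} if, when $y_{1:s}=x$, each of the detector's $u$ proposed blocks lies in the subset attached to the string formed by $x$ and the preceding proposed blocks. This has probability at most $2^{-u}$. It depends only on the subsets attached to $x$ and its extensions, and the generator learns nothing about these until it makes a call at $x$ or an extension of $x$. So each prefix is lucky with conditional probability at most $2^{-u}$ when it is first used.

A generator making $T$ calls uses at most $T+1$ prefixes, counting that of its output. Its output lies in the support of the model almost surely, so restoration requires a lucky prefix. The success probability, averaged over the model, is at most $(T+1)2^{-u}\to0$. Some fixed model does no better than this average.
\end{proof}

The remaining lower bounds rest on the fact that the key cannot say more about the text than the entropy of the model allows.

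\begin{lemma}\label{lem:info}
Let the model $\Pi$ be random and independent of the key, and let the editor be a fixed channel. Then every scheme satisfies
\[
H(y\mid\xi,\y)\ge H(y\mid\y)-H(y\mid\Pi).
\]
\end{lemma}

\begin{proof}
Since $\xi\to y\to\y$ is a Markov chain and $\xi$ is independent of $\Pi$,
\[
I(\xi;y\mid\y)\le I(\xi;y)\le I(\xi;y,\Pi)=I(\xi;y\mid\Pi)\le H(y\mid\Pi).\qedhere
\]
\end{proof}

When using this lemma, we include any private randomness of the detector in $\xi$.

\begin{proof}[Proof of Theorem \ref{thm:rand}]
(i) Choose $\ell$ and $h_2$ so that $h_1:=h_W+\ell^{-1}\log(2(b\ell+1))<h_2<h$. Consider kernels $\psi(w\mid z)$ from strings $z$ of length at most $b\ell$ to $w\in\cV^\ell$, with all entries at least $V^{-\ell}/2$. They form a compact convex set. The function $(P,\psi)\mapsto\bbE[-\log\psi(Y\mid\widetilde Y)]$ is continuous, linear in $P$ and convex in $\psi$. For each $P$, an equal mixture of the posterior and the uniform distribution makes it at most $\ell h_W+\log2$. By the minimax theorem, a single $\psi$ attains this bound for every fixed input in $\cV^\ell$.

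Cut $y$ into blocks of length $\ell$, ignoring a final fragment. Give a block $w$ with edited image $z$ the price $-\log\psi(w\mid z)+\log(b\ell+1)$. Given $y$, the prices are independent, nonnegative and bounded, with means at most $\ell h_1$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the blocks inside any interval of length $x$ have total price at most $h_2x+\log^2n$.

Consider the following random procedure. Choose uniformly a starting position in $\y$, a number of blocks between $0$ and $\ell_{\max}$, and two end fragments of length less than $\ell$. For each block, choose a length uniformly from $\{0,\dots,b\ell\}$, read that many further tokens $z$ of $\y$, and draw the block from $\psi(\cdot\mid z)$. Abort if $\y$ runs out. Otherwise output the blocks with the two fragments attached.

The procedure has polynomially many outcomes, so a guesser can list its outputs in decreasing order of probability. An output of probability at least $e^{-c}$ has position at most $e^c$. Hence, for a chunk of length at most $\ell_{\max}$, the cost $c_j$ is at most $5\log n$ plus the total price of the blocks inside it. This gives \eqref{eq:token} with $t=n$, and Lemma \ref{lem:token} applies.

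(ii) Choose $\ell_0$ and $P$ on $\cV^{\ell_0}$ with $H_0:=H(Y\mid\widetilde Y)>h\ell_0$. A concatenation of $u$ independent samples from $P$ has equivocation at least $uH_0$, because revealing the boundaries of their images can only reduce it. Conditioning on the empirical distribution of the $u$ samples reduces it by $O(\log u)$, and makes the concatenation uniform on a set. So for large $u$, with $\ell=u\ell_0$ and $K=\lceil e^{h\ell}\rceil$, there is $\cB\subseteq\cV^\ell$ whose uniform distribution has equivocation at least $\log K+1$. In particular, $|\cB|\ge K$.

Let $\Pi$ be a random block model drawn from $\cB$. After averaging over $\Pi$, the blocks of $y$ are independent and uniform on $\cB$. Thus
\[
H(y\mid\y)\ge\lfloor n/\ell\rfloor(\log K+1),\qquad H(y\mid\Pi)=\lfloor n/\ell\rfloor\log K.
\]
Lemma \ref{lem:info} gives $H(y\mid\xi,\y)\ge\lfloor n/\ell\rfloor$. If $D$ is the expected fraction of wrong tokens, Fano's inequality bounds this entropy by $n(H_2(D)+D\log V)$. So $D$ is bounded away from zero on average over $\Pi$, and hence for some model.
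\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:label}]
\emph{Upper bound in (i).} For every model in the class, the token surprisals are independent, identically distributed and bounded, with mean $h$. Fix $h'\in(h_W,h)$. By Hoeffding's inequality and a union bound, $y$ has entropy rate $h'$ with probability at least $1-1/n$, if the constant $a$ is large enough. Apply Theorem \ref{thm:rand}(i), and label a position as edited when the restored and published tokens differ.

\emph{Upper bound in (ii).} Add to the key independent uniformly random colorings $\chi_t:\cV\to\{1,\dots,q\}$, one for each position. For every prefix $y_{1:t-1}$ and every color of positive probability, the generator privately draws a representative token from $p(\cdot\mid y_{1:t-1})$, conditioned on having that color under $\chi_t$. These draws are made only when needed. Together they define a model on the vocabulary $\{1,\dots,q\}$, in which a color has the total probability of its tokens and choosing it appends its representative.

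Watermark this model, using an independent key. Given the colorings, the resulting text $y$ has the law of the original model. The scheme is thus distortion-free, and $(y,\y)$ is independent of the colorings. The surprisals of the colors are independent, identically distributed and bounded. By Jensen's inequality their mean is at least
\[
-\sum_{v:\mu_v>0}\mu_v\log(\mu_v+1/q)\ge h-k/q.
\]
The sequences $(\chi_t(y_t))_t$ and $(\chi_t(\y_t))_t$ differ only at edited positions. Suppose that
\begin{equation}\label{eq:q}
H_2(\delta)+\delta\log q<h-k/q.
\end{equation}
Choose $\delta_1\in(\delta,1/2)$ and $h'$ with $H_2(\delta_1)+\delta_1\log q<h'<h-k/q$. With probability tending to one, the color sequence has entropy rate $h'$ and \eqref{eq:good} holds with $t=n$. The substitution version of Theorem \ref{thm:adv}(i) then restores all but $O(\log^2n)$ colors.

Label a position as edited when its color has changed. A substitution preserves the color with probability $1/q$, so $\limsup_nD_n^*\le\delta/q$. For fixed $\eta\in(0,1)$ and small $\delta$, condition \eqref{eq:q} holds with $q=\lfloor(1-\eta)e^{(h-H_2(\delta))/\delta}\rfloor$. Since
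\begin{equation}\label{eq:e}
\delta\,e^{H_2(\delta)/\delta}=(1-\delta)^{-(1-\delta)/\delta}\to e\qquad(\delta\to0),
\end{equation}
letting $\eta\to0$ gives the upper bound.

\emph{Lower bounds.} Let $\Pi$ use an independent uniformly random rearrangement of $\mu$ after every prefix. Then $y$ is marginally uniform on $\cV^n$, so $H(y\mid\y)=nh_W$, while $H(y\mid\Pi)=nh$. Let $T$ be an independent uniform position, and let $O=(T,\xi,(\y_t)_{t\ne T})$. Lemma \ref{lem:info} and subadditivity give
\begin{equation}\label{eq:low}
H(y_T\mid O,\y_T)\ge h_W-h.
\end{equation}

Let $D$ be the probability that position $T$ is mislabeled. We may assume $D<1/4$. Let $Z$ be the set of tokens $v$ such that the detector would call position $T$ unedited if $\y_T$ were $v$. This set is a function of $O$. Put
\[
\rho=P(y_T\notin Z),\qquad \kappa=\bbE\big[\,|Z|\ \big|\ y_T\in Z\big].
\]
The indicator $\theta$ of an edit at $T$ is independent of $(O,y_T)$. Counting both kinds of error gives
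\begin{equation}\label{eq:D}
D\ge(1-\delta)\rho+\delta(1-\rho)\frac{\kappa-1}{V-1}.
\end{equation}
To describe $y_T$ given $(O,\y_T)$, first reveal $\theta$, which costs at most $H_2(D)$ by Fano's inequality. If $\theta=1$, reveal whether $y_T\in Z$, and then reveal $y_T$. By Jensen's inequality,
\[
H(y_T\mid O,\y_T)\le H_2(D)+\delta\big\{H_2(\rho)+\rho\log(V-1)+(1-\rho)\log\kappa\big\}.
\]
Combining this with \eqref{eq:low} and \eqref{eq:D}, we obtain $\rho\le2D$ and
\begin{equation}\label{eq:final}
h\ge H_2(\delta)-H_2(D)-\delta H_2(\rho)-\delta(1-\rho)\log\Big(\frac1{V-1}+\frac D{\delta(1-\rho)}\Big).
\end{equation}
As $D\to0$, the right side tends to $h_W$. This proves the lower bound in (i).

For (ii), we may assume $D\le3e^{-h/\delta}$. As $\delta\to0$, the quantities $H_2(D)$, $\delta H_2(\rho)$ and $\rho$ are all $o(\delta)$. By \eqref{eq:final} and \eqref{eq:e},
\[
\frac1{V-1}+\frac D{\delta(1-\rho)}\ge(1-o(1))\,e^{-(h-H_2(\delta))/\delta}=(1-o(1))\,\frac{e^{1-h/\delta}}\delta.
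\]
Since $V\ge e^{h/\delta}$, the term $1/(V-1)$ is negligible compared with the right side. Hence $D\ge(1-o(1))e^{1-h/\delta}$, uniformly in $n$ and $V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
Use the random model from the preceding proof. At each step, the next-token distribution is a fresh random rearrangement of $\mu$, independent of the key and the past. Given the key, the tokens are therefore independent. A fixed token lies in the support with probability $k/V$, so $\pi_v:=P(y_t=v\mid\xi)\le k/V\le1/2$ almost surely. It follows that $(1-\pi_v)/(V-1)\ge1/(2V)\ge\pi_v/(2k)$. The Bayes error at position $t$, given the key, is thus
\[
\sum_{v\in\cV}\min\Big\{(1-\delta)\pi_v,\ \frac{\delta(1-\pi_v)}{V-1}\Big\}\ge\sum_{v\in\cV}\frac{\delta\pi_v}{2k}=\frac\delta{2k}.\qedhere
\]
\end{proof}

\end{document}
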